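\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\tran}{\mathsf{T}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{tr}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dv}{div}

\title{When Is a Fixed Allocation Optimal in a Gaussian Trial?\\
Priors, Shrinkage Estimators, and the Need for Adaptivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a multi-armed trial with Gaussian outcomes, known variances and a Gaussian prior, no adaptive design estimates the treatment effects more accurately than the best fixed allocation. Recent work proposes adapting the allocation when the effects will be estimated by Stein-like shrinkage. We determine exactly when a fixed allocation can be improved. Throughout, outcomes are Gaussian with known variances, sample sizes are divisible, the loss is squared error, and the fixed allocation under study samples every arm.

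For any prior with finite variance, we prove that the allocation is Bayes optimal among all adaptive designs if and only if its posterior splits into independent parts of three kinds. These are a Gaussian part satisfying the classical design condition, a part that does not affect the estimand, and scalar parts that move every standardized arm mean by plus or minus the same amount. The parts must act on the estimand in orthogonal directions. In every other case, two batches suffice to do better. The proof classifies the complex zeros of the posterior's Laplace transform.

We also obtain a frequentist counterpart, for estimators that are functions of the differences in means and whose risk grows at most quadratically. Outside finitely many explicit hyperplanes of allocations, every such estimator that is not affine is beaten, at every mean vector, by some two-batch design and estimator. We list exactly the affine estimators that cannot be beaten. The Neyman allocation is exceptional precisely when the number of active treatments is a perfect square.
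\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

A trial that observes outcomes as they arrive can use them to assign later treatments. When the goal is precise estimation, the usual reason for doing so is to learn the outcome variances. On this view, an experimenter who knew the variances could fix the allocation in advance and lose nothing.

Consider a trial with a control arm, $K$ active arms and a total of $N$ units. Arm $j$ has mean $\mu_j$, and the targets are the effects
\[ \tau_k=\mu_k-\mu_0,\qquad k=1,\dots,K. \]
\citet{rosenman2026} point to a second reason to adapt. If $\tau$ is to be estimated by a Stein-like shrinker, then the best allocation depends on the unknown means. They assign each arrival greedily, to minimize a plug-in estimate of the shrinker's risk, and report gains in simulations.

Shrinkage alone cannot be the explanation. A Gaussian prior also shrinks, and it is classical that under such a prior the best design is a fixed one. This raises the question we answer here. \emph{For which priors, and for which estimators, is a fixed allocation as good as every adaptive design?}

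We work with Gaussian outcomes, known variances, divisible sample sizes and squared error loss, and we study fixed allocations that sample every arm. Theorem~\ref{thm:bayes} gives a necessary and sufficient condition for Bayes optimality. It allows any prior with finite variance, including dependent, discrete and degenerate priors. Apart from nuisance directions, the posterior may be non-Gaussian only in a few orthogonal directions of the kind that describe effects in a two-level factorial experiment.

Theorem~\ref{thm:freq} removes the prior. It concerns functions of the differences in means whose risk grows at most quadratically, and allocations outside finitely many hyperplanes. Unless such an estimator belongs to an explicit family of affine rules, some two-batch design and estimator have smaller risk at every $\mu$. In this sense it is the nonlinearity of a shrinker that calls for adaptivity.

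It is easy to see that an optimal fixed allocation must make the last bit of sampling equally valuable in every arm, whatever the data. This requirement is a nonlinear system of partial differential equations for the posterior cumulant generating function. Our main work is to find all of its solutions.

Section~\ref{sec:lit} discusses earlier work. Section~\ref{sec:model} defines the model and computes the value of a small batch. Section~\ref{sec:bayes} contains the Bayesian characterization, and Section~\ref{sec:freq} the frequentist one. Section~\ref{sec:disc} describes their limits. All proofs are in the appendices.

\section{Literature Review}\label{sec:lit}

Much of the work on efficient adaptive trials takes the allocation of \citet{neyman1934} as its benchmark, and asks how closely it can be approached when the variances must be learned \citep{dai2023,lin2026}. We assume known variances, so none of our gains comes from that source. \citet{adusumilli2026} study Empirical Bayes estimation from adaptively collected data, taking the design as given.

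The closest results go in the opposite direction to ours. Under a Gaussian prior, the posterior covariance depends on the data only through the allocation, so adaptivity cannot help; see \citet{kadane1988} and \citet{chaloner1995}, and \citet{liang2022} for a continuous-time model like ours. For noiseless linear measurements, \citet{wasilkowski1984} reach the same conclusion for orthogonally invariant priors. Corollary~\ref{cor:priors} shows that spherical symmetry does not suffice in our noisy setting. In a two-armed selection problem, \citet{adusumilli2025} uses a two-point prior under which all sampling rules are equally informative. That prior is the simplest case of our exceptional family.

Adaptivity is known to help for particular non-Gaussian structures, notably sparse signals \citep{haupt2011}. \citet{ekstrom2022} study when to stop sampling a single arm under a general prior. We are not aware of an earlier characterization of the priors for which a fixed allocation is optimal.

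On the frequentist side, \citet{natarajan1985} combine James--Stein estimation with early stopping to improve on the sample mean. \citet{imbens2025} show that uniform allocation is inadmissible for best-arm identification with three or more arms, in a large-deviation sense. For a fixed design, \citet{cohen1966} and \citet{rao1976} determine the admissible linear estimators, and \citet{brown1971} describes the much larger class of admissible nonlinear ones. Under the hypotheses of Theorem~\ref{thm:freq}, none of the nonlinear ones survives once the design may change.

Several of our tools are borrowed. Lemma~\ref{lem:gain} is a form of the known derivative of the minimum mean squared error in a Gaussian channel \citep{payaro2009,guo2011}. Combining the absence of complex zeros with Hadamard's theorem goes back to \citet{cramer1936}. The proof of Theorem~\ref{thm:freq} uses the approximating priors of \citet{stein1955} and the information inequality method of \citet{hodges1951} and \citet{stein1956}.

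\section{Designs and the Value of an Observation}\label{sec:model}

\subsection{Notation and Assumptions}

Arm $j\in\{0,\dots,K\}$ has a known variance $V_j=\sigma_j^2>0$. We use the standardized means $\beta_j=\mu_j/\sigma_j$, so that
\begin{equation}\label{eq:contrast}
\tau=C\beta,\qquad (C\beta)_k=\sigma_k\beta_k-\sigma_0\beta_0 .
\end{equation}
Write $e_j$ for the coordinate vectors and $c_j=Ce_j$ for the columns of $C$. A \emph{sign vector} is an element of $\{-1,1\}^{K+1}$.

Sample sizes are real numbers. The standardized total of the first $t$ units in arm $j$ is
\[ Z_j(t)=\beta_jt+B_j(t), \]
where the $B_j$ are independent standard Brownian motions. At integer $t$ this is exactly the model of independent Gaussian outcomes. For a vector $t$, put $Z(t)=(Z_j(t_j))_j$. Let $\mathcal F_t$ be generated by the paths $Z_j$ on $[0,t_j]$ and an independent randomization variable.

A \emph{design} is a random vector $m\ge0$ with $\sum_jm_j=N$ and $\{m\le t\}\in\mathcal F_t$ for every $t$. Its \emph{data} consist of the events $A$ with $A\cap\{m\le t\}\in\mathcal F_t$ for every $t$. This covers batched and fully sequential rules. A \emph{two-batch design} observes a fixed first batch $t$ and then chooses $m\ge t$. We reserve $n$ for a \emph{fixed allocation}, and always assume $n_j>0$ for every $j$.

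The likelihood has the same form under every design.

\begin{lemma}\label{lem:lik}
On the data of any design $m$,
\[ \frac{d\Prob_\beta}{d\Prob_0}=\exp\Big(\beta\cdot Z(m)-\frac12\sum_jm_j\beta_j^2\Big). \]
The score $\xi=(Z_j(m_j)-m_j\beta_j)_j$ satisfies $\E_\beta\xi=0$ and $\E_\beta\xi\xi^\tran=\diag(\E_\beta m)$.
\end{lemma}
\begin{proof} Given in Appendix~\ref{app:lik}. \end{proof}

\subsection{Difference-in-Means Estimator}

At a deterministic allocation $t$ with positive entries, the vector of differences in means is
\[ \hat\tau(t)=\sum_jc_j\frac{Z_j(t_j)}{t_j}\sim\mathcal N\big(\tau,\Sigma(t)\big),\qquad \Sigma(t)=\sum_j\frac{c_jc_j^\tran}{t_j}. \]
We abbreviate $\hat\tau=\hat\tau(n)$ and $\Sigma=\Sigma(n)$. The risk $\Tr(\Sigma)$ is smallest at the Neyman allocation $n_j\propto\|c_j\|$, that is,
\begin{equation}\label{eq:neyman}
n_0\propto\sqrt K\,\sigma_0,\qquad n_k\propto\sigma_k\quad(k\ge1).
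\end{equation}

\subsection{The Value of a Small Batch}

The \emph{Bayes risk} of a design is the expected squared error of the posterior mean of $\tau$. The next lemma measures how much a weak observation reduces it.

\begin{lemma}\label{lem:gain}
Let $C$ be any matrix. Suppose $\beta$ has covariance $\Gamma$ and $\E e^{a\|\beta\|^2}\le A$ for some $a>0$. Observing $b\cdot\beta$ plus independent standard normal noise reduces the Bayes risk for $C\beta$ by
\[ \|C\Gamma b\|^2+O(\|b\|^4)\qquad\text{as } b\to0, \]
uniformly over all laws with the given $a$ and $A$.
\end{lemma}
\begin{proof} Given in Appendix~\ref{app:gain}. \end{proof}

Adding $\eps$ units to arm $j$ corresponds to $b=\sqrt\eps\,e_j$. The marginal value of arm $j$ is therefore $\|C\Gamma e_j\|^2$, where $\Gamma$ is the current posterior covariance.

\section{Bayes-Optimal Designs}\label{sec:bayes}

In this section $C$ may be any matrix with linearly independent rows, except in Corollary~\ref{cor:priors}. The estimand can thus be the treatment effects, the arm means, or any other set of linear combinations.

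\subsection{A Characterization}

Given a prior $\pi$ for $\beta$ and a fixed allocation $n$, define the probability measure
\begin{equation}\label{eq:nu}
\nu(d\beta)\propto\exp\Big(-\frac12\sum_jn_j\beta_j^2\Big)\pi(d\beta).
\end{equation}
The posterior after observing $Z(n)=z$ is proportional to $e^{z\cdot\beta}\nu(d\beta)$. Its covariance is
\[ \Gamma(z)=\nabla^2\log L(z),\qquad\text{where}\qquad L(z)=\int e^{z\cdot\beta}\,\nu(d\beta). \]

\begin{definition}\label{def:bal}
The measure $\nu$ is \emph{balanced} if
\begin{equation}\label{eq:bal}
\|C\Gamma(z)e_0\|=\dots=\|C\Gamma(z)e_K\|\qquad\text{for every }z\in\R^{K+1}.
\end{equation}
\end{definition}

If $\delta$ is the posterior mean of $\tau$ and $\bar Y_j$ is the sample mean of arm $j$, then \eqref{eq:bal} says that $\sigma_j\|\partial\delta/\partial\bar Y_j\|$ is proportional to $n_j$. So $n$ must be the Neyman allocation for the linearization of $\delta$ at every possible data set.

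\begin{definition}\label{def:split}
The measure $\nu$ \emph{splits} if, under $\nu$,
\begin{equation}\label{eq:split}
\beta=\beta^\circ+G+U+\sum_{i=1}^r\theta_is_i
\end{equation}
for some $r\ge0$. Here $\beta^\circ$ is constant, the vectors $G,U$ and the scalars $\theta_1,\dots,\theta_r$ are mutually independent, and:
\begin{enumerate}
\item[(i)] $G\sim\mathcal N(0,\Omega)$, the map $C$ is one-to-one on the range of $\Omega$, and $\|C\Omega e_j\|$ is the same for all $j$;
\item[(ii)] $CU=0$;
\item[(iii)] the $s_i$ are fixed sign vectors, and the vectors $Cs_i$ are nonzero, mutually orthogonal, and orthogonal to $CG$.
\end{enumerate}
\end{definition}

No condition is placed on the laws of $U$ and the $\theta_i$, and $\Omega$ may be zero. Exponential tilting preserves \eqref{eq:split}, so either every posterior under $n$ splits or none does.

\begin{theorem}\label{thm:bayes}
In the model of Section~\ref{sec:model}, let $\pi$ be any prior with finite second moments, and let $n$ be a fixed allocation with every $n_j>0$. Define $\nu$ by \eqref{eq:nu}. The following are equivalent.
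\begin{enumerate}
\item[(a)] No design has smaller Bayes risk than $n$.
\item[(b)] No two-batch design has smaller Bayes risk than $n$.
\item[(c)] $\nu$ is balanced.
\item[(d)] $\nu$ splits.
\end{enumerate}
\end{theorem}
\begin{proof} Given in Appendix~\ref{app:bayes}, using Lemma~\ref{lem:structure} below. \end{proof}

The equivalence of (a) and (c) shows that a greedy check is decisive. If a one-step rule would never prefer one arm to another at the end of the trial, then no sequential strategy can gain anything. If it would, we can hold back $\eps$ units from one arm and give them to another when the first batch favors it.

Such a gain persists in large trials. Multiplying all sample sizes by a constant and dividing $\beta$ by its square root leaves risk ratios unchanged. If $n$ has rational entries, we may take $\eps$ rational. The same percentage gain is then attained with whole units in arbitrarily large trials whose means are of order $N^{-1/2}$. This is the low signal-to-noise regime emphasized by \citet{rosenman2026}.

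\subsection{Examples}

The sign vectors have a familiar meaning. Suppose the arms are the cells of a two-level factorial experiment with equal variances. Then $\beta=\sum_i\theta_is_i$, where the $s_i$ are orthogonal sign vectors and the estimand is the vector of factorial effects $\theta$. Under equal allocation, $\sum_jn_j\beta_j^2=N\sum_i\theta_i^2$. If the effects are independent under $\pi$, they remain so under $\nu$. Equal allocation is then optimal among all adaptive designs, whatever the marginal priors. Theorem~\ref{thm:bayes} says that directions of this kind are the only way for a non-Gaussian estimand to be compatible with an optimal fixed allocation.

Two standard families of shrinkage priors for treatment effects do not have this structure.

\begin{corollary}\label{cor:priors}
Let $C$ be given by \eqref{eq:contrast}, with $K\ge2$. Suppose $\mu_0$ and $\tau$ are independent under the prior, with smooth positive densities and finite variances. Suppose also that $\tau$ is either spherically symmetric or has i.i.d.\ entries. If $\tau$ is not Gaussian, then every fixed allocation that samples all arms has larger Bayes risk than some two-batch design.
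\end{corollary}
\begin{proof} Given in Appendix~\ref{app:priors}. \end{proof}

\subsection{Solving the Balance Equations}

Call $\nu$ \emph{sub-Gaussian} if $\int e^{a\|\beta\|^2}d\nu<\infty$ for some $a>0$. The measure \eqref{eq:nu} always has this property. The following lemma is the core of both theorems.

\begin{lemma}\label{lem:structure}
Every balanced sub-Gaussian probability measure splits.
\end{lemma}
\begin{proof} Given in Appendix~\ref{app:structure}. \end{proof}

The idea is to continue \eqref{eq:bal} to complex $z$. For complex vectors we write $u\cdot v=\sum_iu_iv_i$, without conjugation. The function $L$ is entire, and $\Gamma$ has double poles on its zero set. Comparing the leading poles in \eqref{eq:bal} leaves two possibilities for each component of that set. Either it is a hyperplane whose normal is a sign vector, or its normal $p$ satisfies $Cp\cdot Cp=0$ everywhere. Components of the first kind produce the terms $\theta_is_i$.

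Components of the second kind can be curved, as the cone $z\cdot z=0$ shows when $C=I$. We control them using the fact that $L$ is positive at real points.

\begin{lemma}\label{lem:real}
Let $F(\zeta,w)$ be entire on $\Cx^k\times\Cx^q$, where $k\ge1$ and $q\ge0$, with no zeros in $\R^k\times\R^q$. Suppose that at every smooth point of its zero set, the normal $(p_\zeta,p_w)$ satisfies $p_\zeta\cdot p_\zeta=0$. Then $F(\zeta,w)\ne0$ for all $\zeta\in\Cx^k$ and $w\in\R^q$.
\end{lemma}
\begin{proof} Given in Appendix~\ref{app:real}. \end{proof}

Here the normal is the holomorphic gradient of a local defining function of the zero set.

\section{Adaptive Risk Reduction for Shrinkage Estimators}\label{sec:freq}

We return to the contrasts \eqref{eq:contrast} and consider a fixed allocation $n$ followed by an estimator $\delta(\hat\tau)$. We assume
\begin{equation}\label{eq:growth}
\risk(\delta,\tau)=\E\|\delta(\hat\tau)-\tau\|^2\le A(1+\|\tau\|^2)\qquad\text{for all }\tau
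\end{equation}
for some constant $A$. This holds for estimators with bounded risk and for estimators of at most linear growth. We say that $(n,\delta)$ is \emph{beaten} by another design and estimator if they have strictly smaller risk at every $\mu\in\R^{K+1}$.

Call $n$ \emph{resonant} if
\[ \sum_{j=0}^Ks_j\frac{n_j}{\sigma_j}=0\qquad\text{for some sign vector }s. \]
The resonant allocations lie on finitely many hyperplanes.

\begin{theorem}\label{thm:freq}
In the model of Section~\ref{sec:model}, let $n$ be a non-resonant fixed allocation with every $n_j>0$, and let $\delta(\hat\tau)$ satisfy \eqref{eq:growth}. Then $(n,\delta)$ is beaten by some two-batch design and estimator unless, for almost every $x$,
\begin{equation}\label{eq:affine}
\delta(x)=\tau^\circ+\Gamma\Sigma^{-1}(x-\tau^\circ),
\end{equation}
where $\tau^\circ\in\R^K$ and $\Gamma$ is a symmetric matrix satisfying
\begin{equation}\label{eq:cond}
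0\preceq\Gamma\preceq\Sigma,\qquad \operatorname{rank}(\Sigma-\Gamma)\ge K-2,\qquad \frac{\|\Gamma\Sigma^{-1}c_j\|}{n_j}\ \text{ is the same for all }j.
\end{equation}
If \eqref{eq:affine} and \eqref{eq:cond} hold, then $(n,\delta)$ is not beaten by any design and estimator.
\end{theorem}
\begin{proof} Given in Appendix~\ref{app:freq}. \end{proof}

For example, at a non-resonant Neyman allocation, $\rho\hat\tau$ cannot be beaten if $\rho\in[0,1)$ is a constant. Every non-affine rule satisfying \eqref{eq:growth} can be. For rules such as positive-part James--Stein, a better estimator would already achieve this. The force of the theorem is that it also covers the non-affine estimators that are admissible under $n$, for which the design has to change.

The condition on $n$ cannot be weakened.

\begin{lemma}\label{lem:res}
At every resonant fixed allocation, some bounded non-affine estimator $\delta(\hat\tau)$ cannot be beaten. The Neyman allocation \eqref{eq:neyman} is resonant if and only if $K$ is a perfect square.
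\end{lemma}
\begin{proof} Given in Appendix~\ref{app:res}. \end{proof}

In particular, Theorem~\ref{thm:freq} applies to the Neyman allocation for $K=6$ and $K=12$, the main cases simulated by \citet{rosenman2026}, whatever the variances.

\section{Discussion}\label{sec:disc}

The classical theorem that adaptivity does not help under a Gaussian prior has an exact converse in our model, once nuisance directions and sign vectors are accounted for. Its frequentist form is that, at a non-resonant allocation and under \eqref{eq:growth}, only affine functions of $\hat\tau$ can justify a fixed design. These results support the proposal of \citet{rosenman2026} that nonlinear shrinkage and adaptive assignment belong together.

The theorems decide whether a gain exists. They do not bound its size, and they do not show that any particular plug-in algorithm attains it. The improvement in Theorem~\ref{thm:bayes} is explicit. The one in Theorem~\ref{thm:freq} comes from a compactness argument and may change the estimator as well as the design. Our proofs also move arbitrarily small amounts of sample, so they do not characterize optimal designs for a small trial with indivisible units.

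A natural next step is a quantitative version of Lemma~\ref{lem:structure}, bounding the value of adaptivity from below by the distance of the posterior from the split family. Another is an explicit procedure for Theorem~\ref{thm:freq}.

\appendix
\addtocontents{toc}{\protect\setcounter{tocdepth}{-1}}

\section{Proof of Lemma \ref{lem:lik}}\label{app:lik}

\begin{proof}
Put $\ell(t)=\exp(\beta\cdot Z(t)-\frac12\sum_jt_j\beta_j^2)$. For deterministic $t$, this is the likelihood ratio on $\mathcal F_t$. Let $m^{(r)}$ be $m$ with each entry rounded up to a multiple of $1/r$. For a data event $A$ and a grid point $t$,
\[ A\cap\{m^{(r)}=t\}=\big(A\cap\{m\le t\}\big)\setminus\bigcup_j\big(A\cap\{m\le t-e_j/r\}\big)\in\mathcal F_t. \]
Summing over $t$ gives $\Prob_\beta(A)=\E_0[1_A\,\ell(m^{(r)})]$. The paths are continuous, and $\max_{u\le N+1}|Z_j(u)|$ has all exponential moments. Dominated convergence therefore gives the first claim. The same bound allows us to differentiate $\E_0\ell(m)=1$ twice in $\beta$, which gives the second.
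\end{proof}

\section{Proof of Lemma \ref{lem:gain}}\label{app:gain}

\begin{proof}
Center $\beta$, and put $\tau=C\beta$ and $X=b\cdot\beta$. The best linear estimator reduces the risk by $\|C\Gamma b\|^2/(1+b^\tran\Gamma b)$. This is the required lower bound.

For the upper bound, let $\phi$ be the standard normal density and put $\ell_y=\exp(yX-X^2/2)$. The reduction equals
\[ \int\frac{\|\E(\tau\ell_y)\|^2}{\E\ell_y}\,\phi(y)\,dy. \]
By Jensen's inequality, $\E\ell_y\ge e^{-b^\tran\Gamma b/2}$. If $(\tau',X')$ is an independent copy of $(\tau,X)$, then
\[ \int\|\E(\tau\ell_y)\|^2\phi(y)\,dy=\E\big(\tau\cdot\tau'\,e^{XX'}\big)=\|C\Gamma b\|^2+O(\|b\|^4). \]
The last step uses $|e^x-1-x|\le x^2e^{|x|}$ and the assumed exponential moment.
\end{proof}

\section{Proof of Lemma \ref{lem:real}}\label{app:real}

This appendix and the next use standard facts about the zero set of a holomorphic function \citep[Chapter~1]{chirka1989}. Its singular points have complex codimension at least two in the ambient space. Its irreducible components are the closures of the connected components of its smooth part. By Weierstrass preparation, it is locally the set of roots of a monic polynomial in one coordinate. Off a proper analytic subset of the remaining coordinates, these roots are locally holomorphic and their graphs consist of smooth points.

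\begin{proof}
Suppose that, for some real $w$, the set $\mathcal Z=\{\zeta:F(\zeta,w)=0\}$ is nonempty. For $\eps>0$ define
\[ \psi(\eps)=\min\big\{\eps\|x\|^2+\|y\|^2:\ x,y\in\R^k,\ x+iy\in\mathcal Z\big\}. \]
The minimum is attained, and it is positive because $0\notin\mathcal Z$. Let $\zeta_0=x+iy$ be any minimizer and put $\ell=\eps x-iy\ne0$. We first show that $\ell\cdot\ell=0$.

\emph{Step 1: the tangent cone at $\zeta_0$.} By minimality,
\begin{equation}\label{eq:halfspace}
2\operatorname{Re}(\ell\cdot v)\ge-(1+\eps)\|v\|^2\qquad\text{whenever }\zeta_0+v\in\mathcal Z.
\end{equation}
The function $v\mapsto F(\zeta_0+v,w)$ is not identically zero. Let $F_0$ be its lowest homogeneous Taylor term, of degree $r\ge1$. By Hurwitz's theorem, every zero of $F_0$ is a limit of zeros of $h^{-r}F(\zeta_0+hv,w)$ as $h\downarrow0$. Hence \eqref{eq:halfspace} gives $\operatorname{Re}(\ell\cdot v)\ge0$ on the zero set of $F_0$. That set is closed under multiplication by complex scalars, so $\ell\cdot v=0$ on it. By the Nullstellensatz, $F_0$ is a constant multiple of $(\ell\cdot v)^r$.

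\emph{Step 2: $\ell\cdot\ell=0$.} Suppose not. Then $\ell/\sqrt{\ell\cdot\ell}$ extends to a basis of $\Cx^k$ that is orthonormal for the bilinear form. Let $v=(v_1,v')$ be the coordinates in this basis. The hypothesis on normals is unchanged, and $F_0$ is a multiple of $v_1^r$.

By Weierstrass preparation, the zeros of $F(\zeta_0+v,w')$ near $(0,w)$ are given by $r$ roots $v_1=\rho_i(v',w')$, and $\sum_i|\rho_i|^2$ is continuous. When $w'=w$, every zero satisfies $|v_1|^r=O(\|v\|^{r+1})$. Therefore
\begin{equation}\label{eq:small}
\max_i|\rho_i(v',w)|=o(\|v'\|).
\end{equation}

There is a holomorphic function $\Delta(v',w')$, not identically zero, such that the roots are locally holomorphic where $\Delta\ne0$. There the hypothesis on normals reads
\[ 1+\nabla_{v'}\rho_i\cdot\nabla_{v'}\rho_i=0. \]
For $k=1$ this is already a contradiction. For $k\ge2$ it implies $\|\nabla_{v'}\rho_i\|\ge1$. Put
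\[ u(v',w')=\sum_i|\rho_i(v',w')|^2-\frac{\|v'\|^2}{k-1}. \]
Where $\Delta\ne0$, the real Laplacian of $u$ in $v'$ equals $4\sum_i\|\nabla_{v'}\rho_i\|^2-4\ge0$.

For a dense set of $w'$, the function $\Delta(\cdot,w')$ is not identically zero. For these $w'$, the function $u+h\log|\Delta|$ is subharmonic in $v'$ for every $h>0$. Since $u$ is continuous, letting $h\downarrow0$ shows that $u(\cdot,w')$ is subharmonic. Letting $w'\to w$ shows that $u(\cdot,w)$ is subharmonic too. But $u(0,w)=0$, while \eqref{eq:small} makes $u(\cdot,w)$ negative on small spheres around the origin. This contradicts the sub-mean-value inequality.

\emph{Step 3: a real zero.} The real part of $\ell\cdot\ell=0$ gives $\|y\|=\eps\|x\|$. So every minimizer satisfies
\[ \psi(\eps)=\eps(1+\eps)\|x\|^2. \]
As a minimum of affine functions, $\psi$ is concave, and $\|x\|^2$ is a supergradient at $\eps$. Hence $\log\psi$ is locally Lipschitz, with derivative $1/(\eps(1+\eps))$ almost everywhere. It follows that $\psi(\eps)=\kappa\eps/(1+\eps)$ for a constant $\kappa$, and so
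\[ \|x\|=\frac{\sqrt\kappa}{1+\eps},\qquad\|y\|=\frac{\eps\sqrt\kappa}{1+\eps}. \]
As $\eps\downarrow0$, a subsequence of minimizers converges to a real point of $\mathcal Z$. This contradicts the absence of real zeros.
\end{proof}

\section{Proof of Lemma \ref{lem:structure}}\label{app:structure}

We use three consequences of the Hadamard theory of entire functions of one variable \citep[Chapter~2]{boas1954}. The canonical product over any subset of the zeros of a function of order at most two has order at most two. An entire quotient of two functions of order at most two has order at most two. A zero-free function of order at most two is the exponential of a polynomial of degree at most two.

\begin{proof}
Put $d=K+1$. Since $\nu$ is sub-Gaussian, $L$ is entire on $\Cx^d$ and $\log|L(z)|\le O(1+\|z\|^2)$. Also $L>0$ on $\R^d$. After clearing denominators, the identity theorem extends \eqref{eq:bal} to the statement that
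\begin{equation}\label{eq:cbal}
C\Gamma(z)e_j\cdot C\Gamma(z)e_j\quad\text{does not depend on }j
\end{equation}
for every $z\in\Cx^d$ with $L(z)\ne0$.

\emph{Step 1: the components of the zero set.} Near a smooth point of the zero set, write $L=uf^r$, where $u$ does not vanish, $r\ge1$ and $p=\nabla f\ne0$. Then $f^2\Gamma$ is holomorphic and equals $-r\,pp^\tran$ on $\{f=0\}$. Multiplying \eqref{eq:cbal} by $f^4$ shows that, on this set,
\[ p_j^2\,(Cp\cdot Cp)\quad\text{does not depend on }j. \]

Consider a connected component of the smooth part. Either $Cp\cdot Cp$ vanishes identically on it, or it is nonzero on a dense subset. In the second case all the $p_j^2$ agree. By connectedness, $p$ is then everywhere proportional to a single sign vector $s$, with $Cs\ne0$. So $s\cdot z$ is constant on the component, and its closure is a hyperplane $\{s\cdot z=\alpha\}$.

Let $\mathcal S$ be the set of sign vectors that occur in this way, keeping one from each pair $\pm s$. For $s\in\mathcal S$, let $f_s$ be the canonical product whose zeros are the corresponding numbers $\alpha$, each repeated as often as $L$ vanishes along its hyperplane. Counted with multiplicity, these are among the zeros of $u\mapsto L(us/d)$. Hence $f_s$ has order at most two. Define
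\[ F(z)=L(z)\Big/\prod_{s\in\mathcal S}f_s(s\cdot z). \]
This function is holomorphic off a set of codimension two, so it is entire. It has no real zeros. Its restriction to any complex line through a real point has order at most two. At every smooth point of its zero set, $Cp\cdot Cp=0$.

\emph{Step 2: the form of $F$.} Use the real linear coordinates $z=C^\tran\zeta+w$, where $w$ lies in the complexification of $\ker C$. The $\zeta$-component of a gradient $p$ is $Cp$. By Lemma~\ref{lem:real}, $F(\cdot,w)$ has no zeros when $w$ is real. Hadamard's theorem on each line through $\zeta=0$ then gives
\begin{equation}\label{eq:Fform}
F(\zeta,w)=F(0,w)\,e^{h(\zeta,w)}
\end{equation}
for real $w$. Here $h(\cdot,w)$ is a polynomial of degree at most two without constant term.

The coefficients of $h(\cdot,w)$ are derivatives of $\log F$ at $\zeta=0$. They are holomorphic on the connected open set $\{w:F(0,w)\ne0\}$, so \eqref{eq:Fform} extends to that set. In particular,
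\begin{equation}\label{eq:cyl}
F(\zeta,w)=0\quad\Longrightarrow\quad F(0,w)=0.
\end{equation}

Fix a real point $(\zeta,w)$, and consider the functions $u\mapsto F(\lambda u\zeta,uw)$ for $0\le\lambda\le1$. By \eqref{eq:cyl}, their zeros all lie in the discrete set $\{u:F(0,uw)=0\}$. By the argument principle, the multiplicity at each point of that set does not depend on $\lambda$. Therefore $F(u\zeta,uw)/F(0,uw)$ is entire and zero-free, and it has order at most two. So $h(u\zeta,uw)$ is a polynomial of degree at most two in $u$. Since this holds for every real $(\zeta,w)$, the Taylor series of $h$ at the origin stops at degree two.

The gradient of $\log F(0,w)$ with respect to $z$ is annihilated by $C$. We conclude that
\begin{equation}\label{eq:CGamma}
C\Gamma(z)=Q+\sum_{s\in\mathcal S}g_s(s\cdot z)\,(Cs)s^\tran .
\end{equation}
Here $Q$ is a constant matrix, and each $g_s=(\log f_s)''$ is meromorphic with at least one pole.

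\emph{Step 3: orthogonality.} Fix $s\in\mathcal S$ and a pole $\alpha$ of $g_s$. Write
\[ C\Gamma e_j=g_s\,s_j\,Cs+r_j,\qquad r_j=Qe_j+\sum_{t\in\mathcal S\setminus\{s\}}g_t\,t_j\,Ct, \]
where $s_j$ and $t_j$ now denote coordinates. Since $s_j^2=1$, \eqref{eq:cbal} says that $2g_ss_j(Cs\cdot r_j)+r_j\cdot r_j$ does not depend on $j$. Divide by $g_s$ and approach a point of the hyperplane $\{s\cdot z=\alpha\}$ at which the other $g_t$ are finite. It follows that, on this hyperplane,
\begin{equation}\label{eq:residue}
s_j\,(Cs\cdot Qe_j)+\sum_{t\ne s}g_t(t\cdot z)\,s_jt_j\,(Cs\cdot Ct)\quad\text{does not depend on }j.
\end{equation}

Any three pairwise non-parallel sign vectors are linearly independent. Indeed, if $t\ne\pm s$ and $as+bt$ is a sign vector, then $|a+b|=|a-b|=1$, so $ab=0$. Hence the linear forms $t\cdot z$, for $t\ne s$, are nonzero and pairwise non-proportional on $\{s\cdot z=0\}$. Within the hyperplane $\{s\cdot z=\alpha\}$ we can therefore approach a pole of one $g_t$ while the remaining terms of \eqref{eq:residue} stay bounded. So $s_jt_j(Cs\cdot Ct)$ does not depend on $j$. Since $s_jt_j$ takes both signs,
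\[ Cs\cdot Ct=0. \]
Now \eqref{eq:residue} says that $Q^\tran Cs$ is a multiple of $s$. By \eqref{eq:CGamma},
\begin{equation}\label{eq:eigen}
\Gamma(z)C^\tran Cs\ \text{ is a multiple of }s\qquad\text{for all real }z\text{ and all }s\in\mathcal S.
\end{equation}

\emph{Step 4: independence.} Write $\cov_z$ for covariance under the tilt of $\nu$ by $e^{z\cdot\beta}$. Linear functions of $\beta$ that are pairwise uncorrelated under every tilt are mutually independent under $\nu$. This is because the mixed second derivatives of their joint cumulant generating function vanish. Define
\[ \theta_s=\frac{Cs\cdot C\beta}{\|Cs\|^2},\qquad\beta'=\beta-\sum_{s\in\mathcal S}\theta_ss. \]
By \eqref{eq:eigen}, $\cov_z(\beta,\theta_s)$ is a multiple of $s$. The linear maps defining $\beta'$ and the $\theta_t$ with $t\ne s$ all send $s$ to zero. So $\beta'$ and the $\theta_s$ are mutually independent.

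Put $Y=C\beta'$. Then $Y=PC\beta$, where $P$ projects onto the orthogonal complement of the vectors $Cs$. By \eqref{eq:CGamma}, $\cov_z(Y,\beta)=PQ$ does not depend on $z$. Hence the cumulant generating function of $Y$ is quadratic, and $Y$ is Gaussian. With $+$ denoting the pseudoinverse, define
\[ G=\cov(\beta',Y)\,\cov(Y)^+(Y-\E Y),\qquad\beta^\circ=\E\beta',\qquad U=\beta'-\beta^\circ-G. \]
Then $\cov_z(U,Y)=0$ for all $z$, so $U$ and $G$ are independent. Also $CG=Y-\E Y$, so $CU=0$ and $CG$ is orthogonal to each $Cs$. Since $G$ is a linear function of $CG$, the map $C$ is one-to-one on the range of $\Omega=\cov(G)$. Finally, orthogonality gives
\[ \|C\Gamma(0)e_j\|^2=\|C\Omega e_j\|^2+\sum_{s\in\mathcal S}\var(\theta_s)^2\|Cs\|^2. \]
So $\|C\Omega e_j\|$ does not depend on $j$, and $\nu$ splits.
\end{proof}

\section{Proof of Theorem \ref{thm:bayes}}\label{app:bayes}

\begin{proof}
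Clearly (a) implies (b). By Lemma~\ref{lem:structure}, (c) implies (d).

\emph{(b) implies (c).} Suppose $\|C\Gamma(z)e_j\|>\|C\Gamma(z)e_l\|$ at some point. By continuity, this holds on a closed ball $\mathcal B$. Take the first batch $t=n-\eps e_l$. For $z\in\mathcal B$ and small $\eps$, the posteriors given $Z(t)=z$ satisfy the moment bound of Lemma~\ref{lem:gain} with common constants. Their covariances converge to $\Gamma(z)$, uniformly on $\mathcal B$, as $\eps\downarrow0$.

Giving the remaining $\eps$ units to arm $j$ instead of arm $l$ therefore lowers the conditional Bayes risk by
\[ \eps\big(\|C\Gamma(z)e_j\|^2-\|C\Gamma(z)e_l\|^2\big)+o(\eps), \]
uniformly on $\mathcal B$. The event $Z(t)\in\mathcal B$ has positive probability. For every small enough $\eps$, using arm $j$ on this event and arm $l$ otherwise is strictly better than $n$.

\emph{(d) implies (a).} The range of $\Omega$, the kernel of $C$ and the lines through the $s_i$ are linearly independent subspaces. So $G$, $U$ and the $\theta_i$ are affine functions of $\beta$, and the identity \eqref{eq:split} also holds $\pi$-almost surely. By orthogonality, the Bayes risk of a design $m$ is
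\[ \E\Tr\cov(CG\mid\text{data})+\sum_i\|Cs_i\|^2\,\E\var(\theta_i\mid\text{data}). \]

In each term, condition also on all the other random components of \eqref{eq:split}. This cannot increase the term. Under $n$ it changes nothing, because the components are independent under every posterior. It therefore suffices to show that $n$ minimizes each of the new terms.

For $\theta_i$, write $\beta=y+\theta_is_i$ with $y$ known. By Lemma~\ref{lem:lik}, the likelihood ratio against $\beta=y$ is
\[ \exp\big(\theta_iS-N\theta_i^2/2\big),\qquad S=s_i\cdot\big(Z(m)-\diag(m)y\big). \]
Here we used that the entries of $s_i$ are $\pm1$ and that $\sum_jm_j=N$. The ratio has mean one under $\Prob_y$ for every real value of $\theta_i$. So $S\sim\mathcal N(0,N)$ under $\Prob_y$, and $S\sim\mathcal N(N\theta_i,N)$ under $\Prob_\beta$. The statistic $S$ is sufficient, and its law is the same for all designs. Hence so is this term.

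For $G$, the conditional posterior is Gaussian on the range of $\Omega$. Its precision is the restriction of $\Omega^++\diag(m-n)$ to that subspace. For positive definite matrices, $P^{-1}\succeq P_0^{-1}-P_0^{-1}(P-P_0)P_0^{-1}$. The trace of the conditional covariance of $CG$ is thus at least
\[ \Tr(C\Omega C^\tran)-\sum_j(m_j-n_j)\|C\Omega e_j\|^2=\Tr(C\Omega C^\tran), \]
where the equality uses Definition~\ref{def:split}(i). The bound is attained at $m=n$.
\end{proof}

\section{Proof of Corollary \ref{cor:priors}}\label{app:priors}

\begin{proof}
Suppose no two-batch design improves on $n$, so that $\nu$ splits. Up to a constant, the log density of $\nu$ is
\[ f(\beta)=g(\mu_0)+h(\tau)-\frac12\sum_jn_j\beta_j^2, \]
where $g$ and $h$ are the prior log densities. Since $\nu$ has a density, the subspaces in \eqref{eq:split} span $\R^{K+1}$.

Let $u_0=(1/\sigma_j)_j$, which spans $\ker C$. Let $u_1,\dots,u_K$ consist of the $s_i$ and a basis of the range of $\Omega$, chosen so that the vectors $v_i=Cu_i$ are orthogonal. Independence and the normality of $G$ imply that $\partial_{u_0}\partial_{u_i}f=0$ for $i\ge1$, and that $\partial_{u_i}\partial_{u_l}f$ is constant for $i\ne l$. The first identity shows that $g''(\mu_0)(u_i)_0$ is constant. The second then shows that
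\begin{equation}\label{eq:mixed}
\partial_{v_i}\partial_{v_l}h\ \text{ is constant for }i\ne l.
\end{equation}

If $h(\tau)=h_0(\|\tau\|^2)$, then \eqref{eq:mixed} says that $h_0''(\|\tau\|^2)(\tau\cdot v_1)(\tau\cdot v_2)$ is constant. The constant must be zero, so $h_0''=0$ and $\tau$ is Gaussian.

Suppose instead that $h(\tau)=\sum_kh_0(\tau_k)$, with $h_0''$ not constant. By \eqref{eq:mixed}, the $v_i$ have disjoint supports. After relabeling, $v_k$ is a multiple of the $k$th coordinate vector. Then $f$ is not quadratic along $u_k$, so $u_k$ must be a sign vector.

For $l\notin\{0,k\}$ we have $(Cu_k)_l=0$, which forces $\sigma_l=\sigma_0$ and $(u_k)_l=(u_k)_0$. As $K\ge2$, all the $\sigma_j$ are equal. Since $Cu_k\neq0$, we get $u_k=\pm(\mathbf 1-2e_k)$. The identity $\partial_{u_0}\partial_{u_k}f=0$ now reads $\sigma_0^2g''=N-2n_k$. Because $e^g$ is integrable, this constant is negative. So $n_k>N/2$ for every $k\ge1$, which is impossible.
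\end{proof}

\section{Proof of Theorem \ref{thm:freq}}\label{app:freq}

Put $H=\diag(n)^{-1}C^\tran\Sigma^{-1}$. Then
\begin{equation}\label{eq:H}
CH=I,\qquad H^\tran e_j=\frac{\Sigma^{-1}c_j}{n_j},\qquad\operatorname{range}(H)=\Big\{\beta:\sum_j\frac{n_j}{\sigma_j}\beta_j=0\Big\}.
\end{equation}
Thus $n$ is resonant exactly when the range of $H$ contains a sign vector.

\begin{proof}
In Steps 1--4, assume that no two-batch design and estimator beat $(n,\delta)$.

\emph{Step 1: approximating priors.} Fix arms $j\ne l$ and $0<\eps<n_l$. Put $t=n-\eps e_l$, $n^0=n$ and $n^1=t+\eps e_j$. Let $Y=\hat\tau(t)$ and $X_a=\hat\tau(n^a)$. Consider the procedures that observe $Y$, continue to $n^a$ with probability $p_a(Y)$, and report $\delta_a(Y,X_a)$. In terms of $q_a=p_a\delta_a$, their risk is
\[ R(\tau)=\sum_{a=0}^1\E_\tau\frac{\|q_a-p_a\tau\|^2}{p_a}, \]
with the conventions $0/0=0$ and $x/0=\infty$ for $x>0$.

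Regard $(p,q)$ as an element of $L^2(\Prob_0)$. Each $R(\tau)$ is convex in $(p,q)$ and, by Fatou's lemma, lower semicontinuous. Its sublevel sets are therefore weakly closed. Those of $R(0)$ are also bounded, hence weakly compact.

Put $\omega(\tau)=\exp(-\tau^\tran\Sigma^{-1}\tau/2)$ and fix an integer $i\ge1$. No procedure satisfies $R\le\risk(\delta,\cdot)-\omega/i$ everywhere. By compactness, there is a finite set on which none satisfies this inequality. The separating hyperplane theorem gives a nonnegative measure $\pi_i$ on that set, which we scale so that $\nu_i=\omega\pi_i$ is a probability measure, with
\begin{equation}\label{eq:nearbayes}
\int\risk(\delta,\tau)\,\pi_i(d\tau)\le\int R\,d\pi_i+\frac1i
\end{equation}
for every procedure with finite risk. This includes all procedures that report posterior means under $\pi_i$, since those are bounded.

\emph{Step 2: their limit.} Let $\Lambda_i(\eta)=\log\int e^{\eta\cdot\tau}d\nu_i$. Under $n$ and $\pi_i$, the posterior mean given $\hat\tau=\Sigma\eta$ is $\nabla\Lambda_i(\eta)$. Using this procedure in \eqref{eq:nearbayes} gives
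\begin{equation}\label{eq:regret}
\int\|\delta(\Sigma\eta)-\nabla\Lambda_i(\eta)\|^2\,e^{\Lambda_i(\eta)-\eta^\tran\Sigma\eta/2}\,d\eta=O(1/i).
\end{equation}
All implied constants in this step depend only on $\Sigma$ and the constant in \eqref{eq:growth}.

By \eqref{eq:growth}, the integral of $\|\delta\|^2$ over the unit ball around $\tau$ is $O(1+\|\tau\|^2)$. Define the convex function
\[ \Phi_i(\eta)=\max\{\Lambda_i(\eta),\,\eta^\tran\Sigma\eta/2\}. \]
Where $\Lambda_i$ is the larger term, the weight in \eqref{eq:regret} is at least one. Hence
\[ \int_{\|\eta\|\le r}\|\nabla\Phi_i\|^2\,d\eta=O(r^{K+2})\qquad(r\ge1). \]
By Poincar\'e's inequality, the mean absolute deviation of $\Phi_i$ from its average on this ball is $O(r^2)$. For a convex function, the supremum of its absolute value on a ball is at most a dimensional constant times the mean of its absolute value on the concentric ball of twice the radius \citep[Section~6.3]{evans1992}. Since $\Phi_i(0)=0$, we obtain $\Lambda_i(\eta)\le\Phi_i(\eta)=O(1+\|\eta\|^2)$.

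Averaging $e^{\Lambda_i(\eta)}$ over a centered Gaussian $\eta$ with small variance now gives
\begin{equation}\label{eq:subg}
\int e^{a_0\|\tau\|^2}\,d\nu_i\le A_0,
\end{equation}
where $a_0>0$ and $A_0$ do not depend on $i,j,l$ or $\eps$. Along a subsequence, $\nu_i$ converges weakly to a sub-Gaussian $\nu$. The functions $\Lambda_i$ and their derivatives converge locally uniformly to its cumulant generating function $\Lambda$ and the corresponding derivatives. By \eqref{eq:regret},
\[ \delta(x)=\nabla\Lambda(\Sigma^{-1}x)\qquad\text{almost everywhere.} \]
In particular $\nu$ is determined by $\delta$, and does not depend on $j,l$ or $\eps$.

\emph{Step 3: balance.} Put $\Gamma_y=\nabla^2\Lambda(\Sigma^{-1}y)$. We claim that $\|\Gamma_yH^\tran e_j\|$ does not depend on $j$. Otherwise there are arms $j,l$, a closed ball $\mathcal B$ and $\gamma>0$ with
\[ \|\Gamma_yH^\tran e_j\|^2\ge\|\Gamma_yH^\tran e_l\|^2+2\gamma\qquad(y\in\mathcal B). \]
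Apply Steps 1 and 2 with these arms. Under $\pi_i$, the posterior given $Y=y$ is proportional to
\[ \exp\Big(y^\tran\Sigma(t)^{-1}\tau+\tfrac12\tau^\tran\big(\Sigma^{-1}-\Sigma(t)^{-1}\big)\tau\Big)\,\nu_i(d\tau). \]
By \eqref{eq:subg}, three facts hold uniformly in $i$, in $y\in\mathcal B$ and in small $\eps$. These posteriors satisfy the moment bound of Lemma~\ref{lem:gain}. Their covariances equal $\nabla^2\Lambda_i(\Sigma^{-1}y)+O(\eps)$. The density of $Y$ at $y$, integrated against $\pi_i$, is bounded below by a positive constant.

The matrix $\Sigma(n^a)^{-1}-\Sigma(t)^{-1}$ is positive semidefinite of rank one; write it as $b_ab_a^\tran$. Given $\tau$, the increment $\Sigma(n^a)^{-1}X_a-\Sigma(t)^{-1}Y$ is independent of $Y$ and has law $\mathcal N(b_ab_a^\tran\tau,\,b_ab_a^\tran)$. So continuing to $n^a$ amounts to observing $b_a\cdot\tau$ plus standard normal noise. Differentiating $\Sigma(\cdot)^{-1}$ shows that, with suitable signs,
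\[ b_0/\sqrt\eps\to H^\tran e_l,\qquad b_1/\sqrt\eps\to H^\tran e_j\qquad(\eps\downarrow0). \]

Fix $\eps$ small enough. By Lemma~\ref{lem:gain}, for all large $i$ in the subsequence and all $y\in\mathcal B$, the conditional Bayes risk under $n^1$ is smaller than under $n^0$ by at least $\gamma\eps$. Consider the procedure that uses $n^1$ when $Y\in\mathcal B$, uses $n^0$ otherwise, and reports the posterior mean. Its $\pi_i$-integrated risk is below that of every estimator $\delta(\hat\tau)$ under $n$, by an amount bounded away from zero as $i\to\infty$. This contradicts \eqref{eq:nearbayes} and proves the claim.

\emph{Step 4: the form of $\delta$.} Let $\tilde\nu$ be the law of $H\tau$ when $\tau\sim\nu$. Its tilted covariances have the form $H\Gamma_yH^\tran$. By Step 3 and $CH=I$, it is balanced, so it splits by Lemma~\ref{lem:structure}.

The measure $\tilde\nu$ is supported on the range of $H$. A nonconstant term $\theta_is_i$ in \eqref{eq:split} would therefore put a sign vector in that range. Since $n$ is not resonant, every $\theta_i$ is constant. Applying $C$ to \eqref{eq:split} shows that $\nu$ is Gaussian. Thus $\delta(x)=b+\Gamma\Sigma^{-1}x$, where $\Gamma\succeq0$ satisfies the last condition in \eqref{eq:cond}.

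The remaining conditions follow by the argument of \citet{cohen1966} and \citet{rao1976}. Choose $T$ with $T\Sigma T^\tran=I$ and $T\Gamma T^\tran=\diag(\lambda)$. In the coordinates $\tilde x=Tx$, the estimator has entries $\lambda_k\tilde x_k+\tilde b_k$. If $\lambda_k>1$, or if $\lambda_k=1$ and $\tilde b_k\ne0$, then $\tilde x_k$ has strictly smaller risk for that entry. If three entries equal $\tilde x_k$, the James--Stein estimator strictly improves on them.

In any of these cases, with $M=T^\tran T$, there is a function $g(\hat\tau)$ such that
\[ \E_\tau\big[2(\delta-\tau)^\tran Mg+g^\tran Mg\big]<0\qquad\text{for all }\tau. \]
Then $\delta+Mg/\lambda_{\max}(M)$ beats $\delta$ under the same allocation, which counts as a two-batch design. So none of these cases occurs. This gives \eqref{eq:affine} and \eqref{eq:cond}.

\emph{Step 5: the converse.} Assume \eqref{eq:affine} and \eqref{eq:cond}. By translating the outcomes, we may take $\tau^\circ=0$. If $\Gamma=0$, the risk vanishes at $\tau=0$ and cannot be beaten. Otherwise write $\Gamma=JJ^\tran$, where $J$ has full column rank $r$ and
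\[ J^\tran\Sigma^{-1}J=D=\diag(\lambda_1,\dots,\lambda_r). \]
By \eqref{eq:cond}, each $\lambda_k\le1$ and at most two of them equal one. We restrict attention to $\beta=HJu$ with $u\in\R^r$, so that $\tau=Ju$. There
\[ \risk(\delta,Ju)=v+\|J(I-D)u\|^2,\qquad v=\Tr(\Gamma\Sigma^{-1}\Gamma)=\Tr(WD),\qquad W=J^\tran J. \]

Suppose a design $m$ and an estimator $\delta'$ beat $(n,\delta)$. Projecting $\delta'$ onto the range of $J$ does not increase its risk at these parameters. After doing so, call its risk $R'(u)$ and write its mean as $J(Du+g(u))$. By Lemma~\ref{lem:lik}, the score for $u$ is $S=J^\tran H^\tran\xi$, and
\[ \E\|JS\|^2=\sum_j\E(m_j)\,\|\Gamma H^\tran e_j\|^2=\sum_jn_j\|\Gamma H^\tran e_j\|^2=v. \]
The middle equality uses the last condition in \eqref{eq:cond}.

The estimator $\delta'$ has finite second moments and the likelihood ratios have all moments, so $g$ is smooth and we may differentiate under the expectation. This gives $\E(\delta'\cdot JS)=v+\dv(Wg)$. Expanding $\E\|\delta'-\E\delta'-JS\|^2\ge0$ then shows that the total variance of $\delta'$ is at least $v+2\dv(Wg)$. With $p(u)=\exp(-u^\tran(I-D)u/2)$, we obtain
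\[ R'(u)-\risk(\delta,Ju)\ge g^\tran Wg+\frac2p\,\dv(pWg). \]

Multiply by $p\chi^2$, where $\chi$ is Lipschitz with compact support. Integrating by parts and completing the square gives
\[ \int\big(\risk(\delta,Ju)-R'(u)\big)\,p\chi^2\,du\le4\int\nabla\chi^\tran W\nabla\chi\;p\,du. \]
Take $\chi(u)=\min\{1,(2-\log\|u\|/\log\rho)_+\}$. The weight $p$ is Gaussian in all but at most two coordinates, so the ball of radius $x$ has $p$-mass $O(x^2)$ as $x\to\infty$. The right side is therefore $O(1/\log\rho)$ as $\rho\to\infty$. The left side is positive and nondecreasing in $\rho$, a contradiction.
\end{proof}

\section{Proof of Lemma \ref{lem:res}}\label{app:res}

\begin{proof}
If $n$ is resonant, \eqref{eq:H} provides a sign vector $s$ with $s=HCs$. In particular $Cs\ne0$. Let $\pi$ be uniform on $\{s,-s\}$. Then $\nu=\pi$ splits, so $n$ is Bayes optimal among all designs by Theorem~\ref{thm:bayes}. The posterior mean of $\tau$ is
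\[ \tanh\big(s\cdot Z(n)\big)\,Cs=\tanh\big((Cs)^\tran\Sigma^{-1}\hat\tau\big)\,Cs. \]
This is a bounded non-affine function of $\hat\tau$. A design and estimator that beat it would have smaller Bayes risk, so none exist.

By \eqref{eq:neyman}, the Neyman allocation is resonant exactly when $\sqrt K$ is a sum of $K$ signs. This requires $\sqrt K$ to be an integer. Conversely, an integer $\sqrt K$ is at most $K$ and has the same parity as $K$, so it is such a sum.
\end{proof}

\end{document}
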